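# A Short Proof of Subspace Identification for Nonlinear Multi-view CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Han, Matthes and Shen that generalized nonlinear canonical correlation analysis (CCA) recovers the jointly correlated subspaces of an additive Gaussian multi-view model. The original proof diagonalizes each pair of views by a Mehler–Hermite expansion. We use two elementary facts instead: the objective is bounded, and a projection that changes a trace-class operator strictly decreases its nuclear norm. They force every maximizer to span all conditional expectations of centered functions of the other views, and linear regression then gives the theorem. The argument covers any number of views at once and characterizes all maximizers. It also recovers the sum of the pairwise correlated subspaces, which contains their intersection.

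## 1 Introduction

When several sensors observe one system through unknown nonlinear distortions, a natural way to find what they share is to learn whitened representations that are as correlated as possible. Generalized CCA (Kettenring, 1971) does this by adding a correlation score over all pairs of views.

Han et al. (2026b) give an identifiability guarantee for this objective. Their main result, Theorem 5.2, states that the jointly correlated part of each source can be read off linearly from any infinite-dimensional population maximizer. The proof factorizes each pairwise density in canonical coordinates, expands it in multivariate Hermite polynomials, and optimizes over infinite coefficient matrices. The resulting two-view theorem is then applied pair by pair.

That proof computes the whole nonlinear canonical spectrum. In this work, we show that it is enough to know that the spectrum has a finite sum. In infinite dimension an encoder may keep *every* centered function of its view, and this choice is optimal for all pairs at once. Discarding anything correlated with another view strictly lowers the objective, so no maximizer does so.

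Our contributions are the following:

- We prove the two-view and multi-view theorems together, at full strength, without orthogonal polynomials, canonical factorization, or a reduction to two views. The complete proof is in Appendices A–C.
- The same argument characterizes the maximizers and enlarges the recovered subspace.
- As complements, we treat the limit of growing dimension, reprove the finite-dimensional two-view corollary, and show that its direct three-view analogue fails.

## 2 Related Work

**Identifiability from Polynomial Expansions.** The expansion of a bivariate law in its canonical functions goes back to Lancaster (1958). Han et al. (2026a) use it to prove affine identifiability for two views, and Han et al. (2026b) extend it to the model studied here. We know of no other proof of the multi-view theorem. For a related alignment objective, Klindt et al. (2026) prove exact and approximate linear identifiability by a Hermite expansion. They also give a Dirichlet-energy proof in the limit of perfect correlation. Their results concern two views with matched dimensions.

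**CCA and Conditional Expectation.** Describing nonlinear correlation by a conditional expectation operator is classical (Rényi, 1959; Breiman and Friedman, 1985). It is also the basis of nonparametric CCA (Michaeli et al., 2016). We adopt this description.

**Trace-class Operators.** The double integral in our proof of Lemma 1 is the known trace-class criterion for data augmentation Markov chains (Khare and Hobert, 2011; Qin et al., 2019, Theorem 2). Lemma 2 is an elementary property of the nuclear norm, for which we claim no novelty. Han et al. (2026a) use a finite-rank analogue that requires a spectral gap. We prove both lemmas directly, and our contribution is to show that they suffice.

## 3 Problem Formulation

**Multi-view Generative Process.** There are $N\ge2$ views,

$$
\mathbf x_i=\mathbf g_i(\mathbf s_i),\qquad \mathbf s_i=\mathbf A_i\mathbf c+\boldsymbol\epsilon_i\in\mathbb R^{d_i},\qquad i\in[N].
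$$

The matrices $\mathbf A_i$ are arbitrary. Each $\mathbf g_i$ is Borel and has a Borel inverse on its image, as every smooth invertible map does.

**Assumption 1 (Latent Prior).** The vectors $\mathbf c,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N$ are independent and standard Gaussian.

This is the assumption of Han et al. (2026b), and it is in force throughout.

**Latent Structure.** Put

$$
\mathbf W_i=(\mathbf I+\mathbf A_i\mathbf A_i^\top)^{-1/2},\qquad \mathbf z_i=\mathbf W_i\mathbf s_i,\qquad \mathbf R_{ij}=\mathbf W_i\mathbf A_i\mathbf A_j^\top\mathbf W_j\quad(i\ne j).
$$

Then $\mathbf z_i$ is standard Gaussian and $\operatorname{Cov}(\mathbf z_i,\mathbf z_j)=\mathbf R_{ij}$. Let $r_{ij}$ be the rank of $\mathbf R_{ij}$, and let $t_{ij,1}\ge\dots\ge t_{ij,r_{ij}}$ be its positive singular values.

**Learning Objective.** The goal is to recover the correlated linear components of $\mathbf z_i$ from an encoding of $\mathbf x_i$, up to an orthogonal transformation.

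## 4 Preliminaries

**Notations.** For random variables, $\langle a,b\rangle=\mathbb E[ab]$, equalities hold almost surely, and series converge in $L^2$. The operator $a\otimes b$ sends $f$ to $\langle b,f\rangle a$.

We use the textbook description of the nuclear norm (Simon, 2005, Chapters 1–2). For a bounded operator $T$ between separable Hilbert spaces,

$$
\|T\|_*=\sup\sum_k|\langle a_k,Tb_k\rangle|, \tag{1}
$$

where the supremum runs over finite orthonormal families $(a_k)$ and $(b_k)$. If it is finite, $T$ has a singular value decomposition (SVD) $T=\sum_k\sigma_k\,a_k\otimes b_k$. Here both families are orthonormal, $\sigma_k>0$, and $\sum_k\sigma_k=\|T\|_*$.

### 4.1 Nonlinear Multi-view CCA

Let $\mathcal H_i$ be the Hilbert space of centered square-integrable functions of $\mathbf x_i$, regarded as random variables. Since $\mathbf g_i$ is invertible, these are exactly the centered square-integrable functions of $\mathbf s_i$. The space is separable and infinite-dimensional.

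A *whitened representation* $\mathbf h_i=\tilde{\mathbf f}_i(\mathbf x_i)$ of dimension $d_{\mathcal Z}\in\mathbb N\cup\{\infty\}$ has mean zero and identity covariance. Equivalently, its entries form an orthonormal family in $\mathcal H_i$. Generalized CCA maximizes

$$
J=\sum_{i<j}\|\operatorname{Cov}(\mathbf h_i,\mathbf h_j)\|_*
$$

over all such representations. When $d_{\mathcal Z}=\infty$, matrices act on $\ell^2$.

### 4.2 Whitening and Projection

Let $\mathcal F_i\subseteq\mathcal H_i$ be the closed span of the entries of $\mathbf h_i$, and let $P_i$ be the orthogonal projection onto it. Define

$$
T_{ij}:\mathcal H_j\to\mathcal H_i,\qquad T_{ij}b=\mathbb E[b\mid\mathbf s_i].
$$

For $a\in\mathcal H_i$ and $b\in\mathcal H_j$ we have $\langle a,T_{ij}b\rangle=\mathbb E[ab]$. Hence $T_{ij}^*=T_{ji}$, and $\operatorname{Cov}(\mathbf h_i,\mathbf h_j)$ is the matrix of $P_iT_{ij}:\mathcal F_j\to\mathcal F_i$ in the bases $\mathbf h_j$ and $\mathbf h_i$. Therefore

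$$
J=\sum_{i<j}\|P_iT_{ij}P_j\|_*. \tag{2}
$$

## 5 Theory

### 5.1 Boundedness and Strict Monotonicity

The first lemma bounds the objective. The second describes when a projection costs nothing.

**Lemma 1 (Boundedness).** *Let $D_i=\det(\mathbf I+\mathbf A_i\mathbf A_i^\top)$. Then $\|T_{ij}\|_*\le\sqrt{D_iD_j}$ for all $i\neq j$.*

**Lemma 2 (Strict Monotonicity).** *Let $\|T\|_*<\infty$, and let $P,Q$ be orthogonal projections. Then $\|PTQ\|_*\le\|T\|_*$, with equality if and only if $PT=T$ and $QT^*=T^*$.*

### 5.2 Subspace Identifiability

**Definition 1 (Correlated Subspaces).** Set

$$
\mathcal U_{i\mid j}=\operatorname{col}(\mathbf R_{ij}),\qquad
\mathcal U_i^{\rm mv}=\bigcap_{j\ne i}\mathcal U_{i\mid j},\qquad
\mathcal U_i^{+}=\sum_{j\ne i}\mathcal U_{i\mid j}.
$$

The first two are the pairwise and jointly correlated subspaces of Han et al. (2026b).

**Theorem 1 (Infinite-Dimensional Subspace Identifiability).** *Let $N\ge2$ and $d_{\mathcal Z}=\infty$.*

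1. *The maximum of $J$ is attained and equals $J^\star:=\sum_{i<j}\|T_{ij}\|_*<\infty$. A whitened family is a maximizer if and only if $\operatorname{ran}T_{ij}\subseteq\mathcal F_i$ for all $i\ne j$.*

2. *Take any maximizer and any view $i$. Let $\mathbf U$ be any matrix with $r$ orthonormal columns in $\mathcal U_i^+$. Then there is an $r\times d_{\mathcal Z}$ matrix $\mathbf L$ with orthonormal rows such that*
$$
\mathbf L\mathbf h_i=\mathbf U^\top\mathbf W_i\mathbf s_i. \tag{3}
$$
*After an orthogonal transformation of $\mathbf h_i$, one may take $\mathbf L=[\mathbf I_r\ \ \mathbf 0]$.*

Choosing the columns of $\mathbf U$ to be an orthonormal basis of $\mathcal U_i^{\rm mv}$ gives Theorem 5.2 of Han et al. (2026b), including its coordinate-selector clause. Choosing $N=2$ and the left and right singular vectors of $\mathbf R_{12}$ with positive singular values gives their Theorem 5.1. In both cases, their orthogonal factors $\mathbf O_i$ can be taken to be the identity.

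**Remark 1 (Recovery is containment).** A complete basis of each $\mathcal H_i$ is a maximizer, and it spans every coordinate of $\mathbf s_i$. The objective therefore need not remove view-private variation. It is the readout $\mathbf L$ that selects the jointly correlated part.

**Remark 2 (Other priors).** The proof uses Assumption 1 only through $\|T_{ij}\|_*<\infty$ and the regression identity $\mathbb E[\mathbf z_j\mid\mathbf z_i]=\mathbf R_{ij}^\top\mathbf z_i$. Theorem 1 thus holds for any source law that has these two properties and admits infinite whitened representations. In the Lancaster extension of Han et al. (2026b), the first property is a hypothesis and the second is the degree-one term of the assumed expansion.

### 5.3 Finite Representation Dimension

Theorem 1 does not depend on this subsection. Han et al. (2026b) work in the infinite-dimensional whitened class and write this as $d_{\mathcal Z}\to\infty$. The next statement shows that the conclusion also holds when that notation is read as a limit.

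**Corollary 1 (Growing Dimension).** *Consider a whitened family with $J=J^\star-\eta$. Let $\mathbf U$ have $r$ orthonormal columns in $\mathcal U_{i\mid j}$, where $1\le r\le d_{\mathcal Z}$. Then some $\mathbf L$ with orthonormal rows satisfies*

$$
\mathbb E\|\mathbf L\mathbf h_i-\mathbf U^\top\mathbf W_i\mathbf s_i\|^2\le\frac{4\eta}{t_{ij,r_{ij}}}.
$$

*Maximizers exist in every finite dimension, and for them $\eta\to0$ as $d_{\mathcal Z}\to\infty$.*

For two views, a spectral gap makes recovery exact. This is Corollary 1 of Han et al. (2026b).

**Proposition 1 (Finite-Dimensional Two-view Identifiability).** *Let $N=2$, $1\le r_{12}\le d_{\mathcal Z}<\infty$, and $t_{12,r_{12}}>t_{12,1}^2$. Then part 2 of Theorem 1 holds for every maximizer.*

A remark in that paper suggests that the multi-view case is analogous. Imposing the same conditions on every pair is not enough, however.

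**Proposition 2 (Three Views).** *There is a model with $N=3$ in which $d_{\mathcal Z}=r_{ij}=2$ and $t_{ij,2}>t_{ij,1}^2$ for every pair, yet no maximizer recovers all the subspaces $\mathcal U_i^{\rm mv}$ in the sense of (3).*

The supplementary material contains the proofs.

## 6 Discussion and Conclusion

Infinite-dimensional subspace identification follows from boundedness, strict monotonicity, and linear regression. One application of Bessel's inequality replaces the canonical factorization and the Mehler–Hermite expansion.

The projection form (2) also settles two points that the original proof treats only briefly. The pairwise optima must be attained simultaneously, although the Hermite system depends on the pair. Here the choice $P_i=I$ attains them all. The conclusion must also hold for every maximizer, which is the equality case of Lemma 2.

We have not revisited the finite-sample bounds of Han et al. (2026b), which are separate perturbation results for fixed encoders. Proposition 2 leaves open which additional conditions give exact recovery for three or more views in finite dimension.

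---

# Supplementary Material

Appendices A–C prove the main theorem. Appendices D–F prove the complements in Section 5.3.

## A Proof of Lemma 1

**Step 1: One view.** Fix a view and drop its index. Let $(a_k)$ be orthonormal in $\mathcal H$, and write $p$ for densities. For fixed $\mathbf c$, the number $\mathbb E[a_k\mid\mathbf c]$ is the inner product of $a_k$ with $p(\mathbf s\mid\mathbf c)/p(\mathbf s)$ in $L^2(p(\mathbf s)\,d\mathbf s)$. Apply Bessel's inequality, average over $\mathbf c$, and use Bayes' rule:

$$
\sum_k\big\|\mathbb E[a_k\mid\mathbf c]\big\|^2
\le\iint\frac{p(\mathbf s\mid\mathbf c)^2}{p(\mathbf s)}\,p(\mathbf c)\,d\mathbf s\,d\mathbf c
=\iint p(\mathbf s\mid\mathbf c)\,p(\mathbf c\mid\mathbf s)\,d\mathbf s\,d\mathbf c .
$$

By Gaussian regression, the last integrand is $\phi(\mathbf s-\mathbf A\mathbf c)\,\psi(\mathbf c-\mathbf B\mathbf s)$, where $\phi,\psi$ are probability densities and $\mathbf B=\mathbf A^\top\mathbf W^2$. The substitution $(\mathbf s,\mathbf c)\mapsto(\mathbf s-\mathbf A\mathbf c,\ \mathbf c-\mathbf B\mathbf s)$ has determinant

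$$
\det(\mathbf I-\mathbf A\mathbf B)=\det\mathbf W^2=1/D.
$$

Hence the integral equals $D$.

**Step 2: Two views.** Let $(a_k)\subset\mathcal H_i$ and $(b_k)\subset\mathcal H_j$ be orthonormal. The views are independent given $\mathbf c$, so Cauchy–Schwarz and Step 1 give

$$
\sum_k|\mathbb E[a_kb_k]|
=\sum_k\big|\big\langle\mathbb E[a_k\mid\mathbf c],\,\mathbb E[b_k\mid\mathbf c]\big\rangle\big|
\le\sqrt{D_iD_j}.
$$

Now apply (1). ∎

## B Proof of Lemma 2

Take an SVD $T=\sum_k\sigma_k\,a_k\otimes b_k$. Then $PTQ=\sum_k\sigma_k\,Pa_k\otimes Qb_k$, and the triangle inequality gives

$$
\|PTQ\|_*\le\sum_k\sigma_k\|Pa_k\|\,\|Qb_k\|\le\sum_k\sigma_k=\|T\|_*. \tag{4}
$$

The last sum is finite and each $\sigma_k$ is positive. Equality therefore forces $\|Pa_k\|=\|Qb_k\|=1$, that is, $Pa_k=a_k$ and $Qb_k=b_k$ for every $k$. Thus $PT=T$ and $QT^*=T^*$. Conversely, these two identities give $PTQ=T$. ∎

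## C Proof of Theorem 1

**Step 1: The maximizers.** By (2) and the two lemmas, $J\le J^\star<\infty$. Taking each $\mathbf h_i$ to be an orthonormal basis of $\mathcal H_i$ gives $P_i=I$ and $J=J^\star$. A family is therefore a maximizer exactly when equality holds in Lemma 2 for every pair. Since $T_{ij}^*=T_{ji}$, this means $P_iT_{ij}=T_{ij}$ for all $i\ne j$, which proves part 1.

**Step 2: Linear regression.** Gaussian regression gives $\mathbb E[\mathbf z_j\mid\mathbf z_i]=\mathbf R_{ij}^\top\mathbf z_i$. Thus, for every vector $\mathbf v$,

$$
T_{ij}(\mathbf v^\top\mathbf z_j)=(\mathbf R_{ij}\mathbf v)^\top\mathbf z_i. \tag{5}
$$

At a maximizer, $\mathcal F_i$ therefore contains $\mathbf u^\top\mathbf z_i$ for every $\mathbf u\in\mathcal U_{i\mid j}$ and every $j\ne i$. By linearity, it does so for every $\mathbf u\in\mathcal U_i^+$.

**Step 3: The readout.** The entries of $\mathbf U^\top\mathbf z_i$ are orthonormal and lie in $\mathcal F_i$. Let the rows of $\mathbf L$ be their coefficients in the orthonormal basis $\mathbf h_i$. Then (3) holds, and the rows are orthonormal by Parseval's identity.

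Complete these rows to an orthogonal operator $\mathbf Q$ on $\ell^2$. The representation $\mathbf Q\mathbf h_i$ is whitened and has the same span, so $J$ is unchanged. Its first $r$ entries are $\mathbf U^\top\mathbf z_i$. ∎

## D Proof of Corollary 1

**Step 1: An adapted SVD.** Write $T=T_{ij}$ and $t_k=t_{ij,k}$. Let $\mathbf u_k,\mathbf v_k$ be the corresponding singular vectors of $\mathbf R_{ij}$, and put $u_k=\mathbf u_k^\top\mathbf z_i$ and $v_k=\mathbf v_k^\top\mathbf z_j$.

By (5), $Tv_k=t_ku_k$ and $T^*u_k=t_kv_k$. Hence $T$ maps $\{v_k\}^\perp$ into $\{u_k\}^\perp$, and it has an SVD that includes the triples $(t_k,u_k,v_k)$. We call such an SVD *adapted*.

**Step 2: The error bound.** Every pair contributes a nonnegative amount to $\eta$. Apply (4) to an adapted SVD and use $1-x\ge(1-x^2)/2$:

$$
\eta\ge\sum_{k\le r_{ij}}t_k\big(1-\|P_iu_k\|\big)
\ge\frac{t_{r_{ij}}}{2}\sum_{k\le r_{ij}}\big(1-\|P_iu_k\|^2\big).
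$$

The last sum is the same for every orthonormal basis of $\operatorname{span}\{u_k\}$. The entries of $\mathbf y=\mathbf U^\top\mathbf z_i$ extend to such a basis. Thus $\mathbf K=\mathbb E[\mathbf y\mathbf h_i^\top]$ satisfies

$$
r-\|\mathbf K\|_F^2=\sum_{m\le r}\big(1-\|P_iy_m\|^2\big)\le 2\eta/t_{r_{ij}}.
$$

The $r$ singular values $\kappa_m$ of $\mathbf K$ lie in $[0,1]$. Replacing each by $1$ gives a matrix $\mathbf L$ with orthonormal rows, and

$$
\mathbb E\|\mathbf L\mathbf h_i-\mathbf y\|^2=2\sum_m(1-\kappa_m)\le2\sum_m(1-\kappa_m^2)\le4\eta/t_{r_{ij}}.
$$

**Step 3: Existence.** In finite dimension, take a maximizing sequence and pass to a subsequence whose entries converge weakly. The operators $T_{ij}$ are compact by Lemma 1, so the cross-covariances converge to those of the limits.

Each limit has covariance at most $\mathbf I$. It therefore equals $\mathbf C_i\mathbf h_i$ for some whitened $\mathbf h_i$ and some contraction $\mathbf C_i$. Multiplication by contractions cannot increase a nuclear norm, so $(\mathbf h_i)$ is a maximizer.

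**Step 4: The limit.** Use the first $d_{\mathcal Z}$ elements of a fixed orthonormal basis of each $\mathcal H_i$. Then $P_i\to I$ strongly, and (1) and (2) give $\liminf J\ge J^\star$. Maximizers do at least as well, so their gaps $\eta$ tend to zero. ∎

## E Proof of Proposition 1

The following bound is classical (Lancaster, 1958). We derive it by commuting derivatives with conditional expectation, a standard device for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014).

**Lemma 3 (Remaining Singular Values).** *Let $r_{ij}\ge1$. In an adapted SVD of $T_{ij}$, every triple $(\sigma,a,b)$ other than the $(t_k,u_k,v_k)$ has $\sigma\le t_1^2$.*

*Proof.* Write $\mathbf R=\mathbf R_{ij}$, and regard $a,b$ as functions of $\mathbf z_i,\mathbf z_j$. The residual $\boldsymbol\xi=\mathbf z_j-\mathbf R^\top\mathbf z_i$ is independent of $\mathbf z_i$. Its covariance is at most $\mathbf I$, and it is nonsingular because of the private noise. If $q$ is its density, then

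$$
\sigma a(\mathbf z)=\int b(\mathbf w)\,q(\mathbf w-\mathbf R^\top\mathbf z)\,d\mathbf w.
$$

Locally uniformly in $\mathbf z$, each derivative of the kernel is bounded by $Ce^{C\|\mathbf w\|-\|\mathbf w\|^2/2}$ for some $C$. Every function that is square-integrable for the standard Gaussian measure is integrable against this bound. We may therefore differentiate under the integral.

Each derivative of $a$ then has the form $\mathbb E[b\,\pi(\boldsymbol\xi)\mid\mathbf z_i]$ with $\pi$ a polynomial. It lies in $L^2$ by conditional Cauchy–Schwarz. By symmetry, $b$ is also smooth with derivatives in $L^2$. The same kernel bound now justifies two integrations by parts, which give

$$
\sigma\nabla^2a=\mathbf R\,\mathbb E[\nabla^2b\mid\mathbf z_i]\,\mathbf R^\top.
$$

In the $L^2$ Frobenius norm, it follows that $\sigma\|\nabla^2a\|\le t_1^2\|\nabla^2b\|$. Symmetrically, $\sigma\|\nabla^2b\|\le t_1^2\|\nabla^2a\|$.

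If $\sigma>t_1^2$, both Hessians vanish, so the centered function $b$ is linear. Then (5) puts $a$ in $\operatorname{span}\{u_k\}$, contradicting orthogonality. ∎

*Proof of Proposition 1.* We use the weighting argument behind Fan's (1951) maximum principle, as do Han et al. (2026a). Write $d=d_{\mathcal Z}$ and $r=r_{12}$. Order an adapted SVD decreasingly, padding with zero singular values if necessary. By Lemma 3, its first $r$ triples are the $(t_k,u_k,v_k)$, and $\sigma_r>\sigma_{d+1}$.

The weights $w_k=\tfrac12(\|P_1a_k\|^2+\|P_2b_k\|^2)$ lie in $[0,1]$ and sum to at most $d$. Hence (4) gives

$$
J\le\sum_k\sigma_kw_k\le\sum_{k\le d}\sigma_k-\sum_{k\le d}(\sigma_k-\sigma_{d+1})(1-w_k).
$$

The first $d$ singular pairs attain $\sum_{k\le d}\sigma_k$. Every maximizer therefore has $w_k=1$ for $k\le r$, which means $u_k\in\mathcal F_1$ and $v_k\in\mathcal F_2$. Step 3 of Appendix C completes the proof. ∎

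## F Proof of Proposition 2

**Step 1: The model.** Let $\mathbf c=(c_0,c_{12},c_{13},c_{23})$, and write $c_{ji}=c_{ij}$. For $\{i,j,k\}=\{1,2,3\}$ with $j<k$, set

$$
\mathbf s_i=\big(c_0/\sqrt{19},\ c_{ij}/2,\ c_{ik}/2\big)^\top+\boldsymbol\epsilon_i,
\qquad \mathbf z_i=:(y_i,y_{ij},y_{ik})^\top.
$$

The only nonzero cross-view covariances are $\langle y_i,y_j\rangle=1/20$ and $\langle y_{ij},y_{ji}\rangle=1/5$. Thus $r_{ij}=2$, and the gap condition holds because $1/20>1/25$. The space $\mathcal U_i^{\rm mv}$ is the first coordinate axis. The representations $\mathbf h_i=(y_{ij},y_{ik})$ achieve $J=3/5$.

**Step 2: Recovery is suboptimal.** Suppose $y_i\in\mathcal F_i$ for all $i$. After an orthogonal transformation, $\mathbf h_i=(y_i,f_i)$. By (5), the cross-covariances are $\operatorname{diag}(1/20,\langle f_i,f_j\rangle)$.

Put $\theta_{ij}=\langle f_i,y_{ij}\rangle$. Lemma 3 gives

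$$
|\langle f_i,f_j\rangle|\le\tfrac15|\theta_{ij}\theta_{ji}|+\tfrac1{25}.
$$

Bessel's inequality gives $\theta_{ij}^2+\theta_{ik}^2\le1$, so $\sum_{i<j}|\theta_{ij}\theta_{ji}|\le3/2$. Therefore

$$
J\le\frac3{20}+\frac3{10}+\frac3{25}=\frac{57}{100}<\frac35.
$$

Maximizers exist by Corollary 1, and none of them recovers all three $y_i$. ∎
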